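# Quantum SDP Solvers without the OR Lemma: Optimal Speed-ups from Plain Grover Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandão, Kalev, Li, Lin, Svore and Wu showed that a quantum computer can test feasibility of a semidefinite program (SDP) with $m$ constraints, dimension $n$ and sparsity $s$, up to error $\epsilon$, using $\tilde O(s^2(\sqrt m\,\epsilon^{-10}+\sqrt n\,\epsilon^{-12}))$ gates and queries. We give an elementary proof, with exponents $5$ and $11$ in place of $10$ and $12$.

Earlier proofs find a violated constraint by a binary search built on a fast quantum OR lemma. We show that ordinary Grover search, reusing the same copies of the state in every iteration, already finds one. The reason is a pigeonhole argument: at one of $O(\log m)$ thresholds, the borderline constraints are too few to disturb the search. We also construct the required Gibbs sampler from a single power series. The same tools prove their theorem for quantum inputs, with no assumption on the rank.

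The proof uses no phase estimation, Hamiltonian simulation or quantum signal processing. Apart from elementary probability and linear algebra, it quotes only the Golden–Thompson inequality and the rotation formula of amplitude amplification.

## 1 Introduction

**Motivation.** The first quantum SDP solvers [BS17, AGGW17] prepare a Gibbs state, at cost about $\sqrt n$, inside each of the $\sqrt m$ iterations of a search over the constraints. Brandão et al. [BKL+19] reduced the resulting $\sqrt{mn}$ to $\sqrt m+\sqrt n$, which matches the lower bound of [BS17]. Their theorem is usually explained through the quantum OR lemma. Our purpose is to derive it from textbook tools.

**The SDP approximate feasibility problem.** An instance consists of Hermitian $n\times n$ matrices $A_1,\dots,A_m$ of norm at most $1$, real numbers $a_1,\dots,a_m$, and an error $0<\epsilon<1$. We assume $m,n\ge2$. The *violation* of constraint $j$ by a density matrix $\rho$ is
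$$v_j(\rho)=\operatorname{Tr}(A_j\rho)-a_j .$$
Let $\mathcal S_\epsilon$ be the set of density matrices whose violations are all at most $\epsilon$. A *solver* must, with probability at least $0.96$, either describe an element of $\mathcal S_\epsilon$ or correctly report that $\mathcal S_0=\emptyset$.

The *cost* of a circuit is its number of two-qubit gates and oracle queries. Queries may be controlled or inverted, and an oracle for the $a_j$ is always available. The notation $\tilde O$ hides factors polylogarithmic in the parameters. We treat real arithmetic and rotations as exact, since rounding them to logarithmically many bits changes the success probability by at most $0.01$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. Throughout,
$$\eta=\epsilon/8,\qquad T=\lfloor\eta^{-2}\ln n\rfloor+1,\qquad \Gamma=\eta T=\tilde O(1/\epsilon),\qquad \rho_H=\frac{e^{-H}}{\operatorname{Tr}e^{-H}} .$$

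### 1.1 Solvers with optimal dependence on $m$ and $n$

As in [BKL+19], the main theorem is stated in terms of two primitives.

**Definition 1 (trace test).** A trace test with gap $\gamma$ is a circuit that receives an index $j$, a threshold $\theta$ and $\mathcal S_{\rm Tr}(\gamma)$ copies of a state $\rho$. It accepts with probability at least $2/3$ if $v_j(\rho)>\theta+\gamma$, and with probability at most $1/3$ if $v_j(\rho)\le\theta$. Its cost is $\mathcal T_{\rm Tr}(\gamma)$.

**Definition 2 (Gibbs sampling).** A Gibbs sampler receives a classical list $j_1,\dots,j_t$ with $t\le T$. It outputs a state within $\epsilon/4$ of $\rho_H$ in trace norm, where $H=\eta\sum_{\tau\le t}A_{j_\tau}$. Its cost is $\mathcal T_{\rm Gibbs}$.

**Theorem 3.** *In any input model there is a solver of cost*
$$\epsilon^{-2}\,\tilde O\big(\mathcal S_{\rm Tr}(\gamma)\,\mathcal T_{\rm Gibbs}+\sqrt m\,\mathcal T_{\rm Tr}(\gamma)\big),\qquad\gamma=\Theta(\epsilon/\log m).$$

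This contains the main theorem of [BKL+19] in each of their two input models; Remark 9 translates the notation. The first model is the following.

**Oracle 1 (plain model).** Every $A_j$ has at most $s$ nonzero entries per row. A query $(j,k,l)$ XORs the column index and the value of the $l$-th such entry of row $k$ of $A_j$ into an answer register. Short rows are padded with zeros in distinct columns.

**Corollary 4.** *In the plain model there is a solver of cost $\tilde O\big(s^2(\sqrt m\,\epsilon^{-5}+\sqrt n\,\epsilon^{-11})\big)$.*

### 1.2 Solvers with quantum inputs

**Oracle 2 (quantum input model).** Here $A_j=A_j^+-A_j^-$, where $A_j^\pm\succeq0$ and $\operatorname{Tr}A_j^++\operatorname{Tr}A_j^-\le B$ for a given $B\ge1$. Controlled on $j$, one unitary returns the two traces, and another prepares purifications of the states $A_j^\pm/\operatorname{Tr}A_j^\pm$.

**Corollary 5.** *In the quantum input model there is a solver of cost $\tilde O(\sqrt m\,B^2\epsilon^{-4})+\operatorname{poly}(\log m,\log n,B,\epsilon^{-1})$.*

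For matrices of rank at most $r$, this implies the bound $(\sqrt m+\operatorname{poly}(r))\operatorname{poly}(\log m,\log n,B,\epsilon^{-1})$ of [BKL+19].

### 1.3 Related works

The search procedure of [BKL+19] has three layers:

1. A spectral estimate for an average of projectors, due to Harrow, Lin and Montanaro [HLM17].
2. A fast test of that spectrum, by Jordan's lemma and phase estimation.
3. A binary search that turns this decision procedure into an index.

The simplest later route we know combines two papers. Gilyén, Su, Low and Wiebe [GSLW19, Theorem 39 of the arXiv version] obtain the second layer from quantum singular value transformation. Van Apeldoorn and Gilyén [AG19] use Aaronson's gentle search [Aar18] for the third, and treat both input models through block-encodings. The recent account in [BDGV26], which develops a classical analogue, still describes the quantum solver by the OR lemma followed by gentle search. Appendix B replaces all three layers.

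The simplification has a price in the exponents: [AG19] achieves the better bound $\tilde O(s(\sqrt m\,\epsilon^{-4}+\sqrt n\,\epsilon^{-5}))$. That paper was also the first to remove the rank from the bound for quantum inputs. Our contribution is the proof.

### 1.4 Techniques

**Multiplicative weights.** The outer loop is that of [BKL+19], which goes back to [TRW05, AK07, LRS15]. We include its standard potential argument.

**Grover search with a reused state.** A coherent test of constraint $j$ barely disturbs the copies of $\rho$ unless $v_j(\rho)$ is close to the threshold. Suppose $y$ constraints lie clearly above the threshold and $z$ are borderline. Grover search makes about $\sqrt{m/y}$ iterations, and in the ideal run each puts amplitude at most $\sqrt{z/m}$ on borderline indices. The total error is therefore $O(\sqrt{z/y})$. As the threshold decreases, $y$ can grow by a constant factor only $O(\log m)$ times, so some threshold makes this error small.

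The error estimate is the hybrid argument of [BBBV97]. The choice of threshold is the region-growing argument of graph partitioning [LR99]. Steps of size $\epsilon/\log m$ also occur in [Aar18], and shifting a threshold to avoid borderline values occurs in [Ta13]. We have not seen these ideas used to dispense with the OR lemma.

**Gibbs sampling from a power series.** Like Poulin and Wocjan [PW09], we filter half of a maximally entangled state and amplify. Like Chowdhury and Somma [CS17], we implement the filter as a linear combination. Our combination expresses $e^{-\beta|x|}$ as a mixture of powers of $1-x^2$, whose weights are a discrete stable law [SH79]. We never estimate the ground energy or the partition function. We lower an energy shift until the first success.

For quantum inputs we follow [BKL+19] in splitting the Gibbs state into a flat part and a correction. Our splitting is an explicit formula, so it needs no spectral projections.

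### 1.5 Open questions

- Can an equally elementary Gibbs sampler reach the exponents of [AG19]?
- Our search needs tests with an adjustable threshold, so it does not reprove the single-copy OR lemma. Which other applications of that lemma offer such a threshold?

**Organization of the appendices.** Appendix A analyzes the outer loop. Appendix B gives the search and proves Theorem 3. Appendices C and D prove Corollaries 4 and 5.

## A Feasibility of SDPs

**Master algorithm.** Start with $H=0$ and repeat the following step $T$ times.

> Either find $j$ with $v_j(\rho_H)>\epsilon/4$ and replace $H$ by $H+\eta A_j$, or certify that $\rho_H\in\mathcal S_\epsilon$ and stop. In the second case, output the list of indices that defines $H$.

After $T$ updates, report that $\mathcal S_0=\emptyset$.

**Lemma 6.** *If the algorithm makes $T$ updates, then $\mathcal S_0=\emptyset$.*

*Proof.* The Golden–Thompson inequality [Gol65, Tho65] states that $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$ for Hermitian $X,Y$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$ and $v_j(\rho_H)>2\eta$, each update satisfies
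$$\frac{\operatorname{Tr}e^{-H-\eta A_j}}{\operatorname{Tr}e^{-H}}\le1-\eta\operatorname{Tr}(A_j\rho_H)+\eta^2\le e^{-\eta a_j-\eta^2}.$$
Put $a=\eta\sum_{\tau\le T}a_{j_\tau}$. At the end, $\operatorname{Tr}e^{-H}\le ne^{-a-T\eta^2}<e^{-a}$, so every eigenvalue of $H$ exceeds $a$. But any $X\in\mathcal S_0$ would satisfy $\operatorname{Tr}(HX)\le a$. ∎

## B Grover search with a reused state

We recall amplitude amplification [BHMT02]. Let $P$ be a projector and $\phi$ a unit vector with $\|P\phi\|=\sin\omega$, where $0<\omega\le\pi/2$. Then $k$ applications of $(2|\phi\rangle\langle\phi|-I)(I-2P)$ take $\phi$ to
$$\phi_k=\frac{\sin((2k+1)\omega)}{\sin\omega}\,P\phi+\frac{\cos((2k+1)\omega)}{\cos\omega}\,(I-P)\phi, \tag{1}$$
where the second term is absent if $\omega=\pi/2$.

Let $\mathcal K(N)$ consist of the $O(\log N)$ integers $k\in[0,\sqrt N]$ for which $2k+1$ is a power of $3$. If $\sin^2\omega\ge1/N$, then some $k\in\mathcal K(N)$ satisfies
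$$\pi/6\le(2k+1)\omega\le\pi/2,\qquad\text{and hence}\qquad \|P\phi_k\|\ge\tfrac12,\quad k\le1/\sin\omega. \tag{2}$$
Indeed, take the least power of $3$ for which the first inequality holds.

Fix $\kappa=1/128$, and let $u$ be the uniform superposition over $[m]$.

**Lemma 7.** *Let $\Pi_1,\dots,\Pi_m$ be projectors, $\psi$ a unit vector, and $p_j=\|\Pi_j\psi\|^2$. Suppose that $\emptyset\ne Y\subseteq Y'\subseteq[m]$ satisfy*
$$|Y'|\le(1+\kappa)|Y|,\qquad p_j\ge1-\kappa/m\ \ (j\in Y),\qquad p_j\le\kappa/m\ \ (j\notin Y').$$
*Define the Grover iterate*
$$G=\big((2|u\rangle\langle u|-I)\otimes I\big)\sum_j|j\rangle\langle j|\otimes(I-2\Pi_j).$$
*Then for some $k\in\mathcal K(m)$, measuring the first register of $G^k(u\otimes\psi)$ gives an element of $Y$ with probability at least $1/16$.*

*Proof.* Let $G_Y$ be the ideal iterate, in which $\Pi_j$ is replaced by $I$ for $j\in Y$ and by $0$ otherwise. Then $G_Y^i(u\otimes\psi)=\phi_i\otimes\psi$, where $\phi_i$ is given by (1) with $\phi=u$ and $\sin^2\omega=|Y|/m$. Choose $k$ as in (2).

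For $i\le k$ and $j\notin Y$, formula (1) gives $|\phi_i(j)|^2\le1/m$. Therefore
$$\begin{aligned}\|(G-G_Y)(\phi_i\otimes\psi)\|^2&=4\sum_{j\in Y}|\phi_i(j)|^2(1-p_j)+4\sum_{j\notin Y}|\phi_i(j)|^2p_j\\&\le\frac{4\kappa}m+\frac{4|Y'\setminus Y|}m\le\frac{8\kappa|Y|}m=\frac{\sin^2\omega}{16}.\end{aligned}$$
Since $G^k-G_Y^k=\sum_{i<k}G^{k-1-i}(G-G_Y)G_Y^i$, the actual and ideal final states differ by at most $k\sin\omega/4\le1/4$ in norm. The component of the ideal state on $Y$ has norm at least $1/2$. So that of the actual state has norm at least $1/4$. ∎

Let $L=\Theta(\log m)$ be the least integer with $(1+\kappa)^L>m$, and put $\gamma=\epsilon/(4L)$.

**Lemma 8.** *Given copies of a state $\rho$, one can with probability at least $1-\xi$ either find $j$ with $v_j(\rho)>\epsilon/2$, or correctly report that $v_j(\rho)\le3\epsilon/4$ for all $j$. This uses $\tilde O(\mathcal S_{\rm Tr}(\gamma))$ copies and costs $\tilde O(\sqrt m\,\mathcal T_{\rm Tr}(\gamma))$, with polylogarithmic dependence on $1/\xi$.*

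*Proof.* Define $Y_0\supseteq\dots\supseteq Y_L$ by
$$Y_\ell=\{j:\ v_j(\rho)>\epsilon/2+\ell\gamma\}.$$
For $1\le\ell\le L$, a majority vote of $O(\log m)$ trace tests accepts $j\in Y_\ell$ and rejects $j\notin Y_{\ell-1}$, with error at most $\kappa/m$. Run it on a copy of the index $j$ and defer its measurements, so that it becomes a unitary $\sum_j|j\rangle\langle j|\otimes V_j$.

Let $\Pi_j=V_j^\dagger P_{\rm acc}V_j$, where $P_{\rm acc}$ projects onto acceptance. Let $\psi$ consist of a purification of the copies of $\rho$ and the zero ancillas. The iterate $G$ of Lemma 7 costs $\tilde O(\mathcal T_{\rm Tr}(\gamma))$ and does not touch the purifying register. The algorithm is as follows.

1. For each $\ell\in[L]$ and $k\in\mathcal K(m)$, run $k$ iterations and measure the index, $\lceil16\ln(2/\xi)\rceil$ times. Each run starts with fresh copies. This gives a polylogarithmic number $\nu$ of candidates.
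2. Check each candidate on fresh copies with the test for $\ell=1$, amplified to error $\xi/(2\nu)$. Return an accepted candidate if there is one. Otherwise report that $Y_L=\emptyset$.

The resource bounds are immediate. Except with probability $\xi/2$, step 2 accepts every candidate in $Y_1$ and no candidate outside $Y_0$. It remains to show that if $Y_L\neq\emptyset$, then step 1 produces a candidate in $Y_1$ except with probability $\xi/2$.

In that case some $\ell\in[L]$ satisfies $|Y_{\ell-1}|\le(1+\kappa)|Y_\ell|$, since otherwise $|Y_0|>(1+\kappa)^L>m$. Apply Lemma 7 with $Y=Y_\ell$ and $Y'=Y_{\ell-1}$. For this $\ell$ and a suitable $k$, each run lands in $Y_\ell\subseteq Y_1$ with probability at least $1/16$. All these runs miss with probability at most $\xi/2$. ∎

**Proof of Theorem 3.** In each round of the master algorithm, independent runs of the Gibbs sampler give copies of a single state $\tilde\rho$ with $\|\tilde\rho-\rho_H\|_1\le\epsilon/4$. Thus $|v_j(\tilde\rho)-v_j(\rho_H)|\le\epsilon/4$ for all $j$.

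Apply Lemma 8 to $\tilde\rho$ with $\xi=1/(50T)$. It either finds $j$ with $v_j(\rho_H)>\epsilon/4$ or certifies that $\rho_H\in\mathcal S_\epsilon$. All rounds succeed with probability at least $0.98$, and then the answer is correct by Lemma 6. There are at most $T=\tilde O(\epsilon^{-2})$ rounds. ∎

**Remark 9.** In [BKL+19] the costs of the primitives carry more arguments, and logarithmic factors inside those arguments are suppressed. We use that convention in this remark.

In the plain model the arguments are sparsity, norm and precision. Our $H$ is $sT$-sparse with norm at most $\Gamma$. A query to $H$ costs $\tilde O(sT)$: read at most $T$ rows, then sort and merge their entries. Estimating $\operatorname{Tr}(A_j\rho)$ gives a trace test. So Theorem 3 yields their bound
$$\frac s{\epsilon^4}\,\tilde O\Big(\mathcal S_{\rm Tr}\big(\tfrac s{\epsilon^2},\tfrac1\epsilon,\epsilon\big)\,\mathcal T_{\rm Gibbs}\big(\tfrac s{\epsilon^2},\tfrac1\epsilon,\epsilon\big)+\sqrt m\,\mathcal T_{\rm Tr}\big(\tfrac s{\epsilon^2},\tfrac1\epsilon,\epsilon\big)\Big).$$

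For quantum inputs, their trace primitive becomes our trace test on replacing $a_j$ by $a_j+\theta$. If the $A_j^\pm$ have rank at most $r$, the two matrices $\eta\sum_\tau A_{j_\tau}^\pm$ have rank at most $rT$, at most $T$ terms, and total trace at most $B\Gamma$. So Theorem 3 also yields their bound
$$\frac1{\epsilon^2}\,\tilde O\Big(\mathcal S_{\rm Tr}(B,\epsilon)\,\mathcal T_{\rm Gibbs}\big(\tfrac r{\epsilon^2},\tfrac1{\epsilon^2},\tfrac B\epsilon,\epsilon\big)+\sqrt m\,\mathcal T_{\rm Tr}(B,\epsilon)\Big).$$

## C The solver in the plain model

A circuit $U$ *encodes* $X$ if $(\langle0|\otimes I)U(|0\rangle\otimes I)=X$. Applying $U$ to a state $\rho$ and finding the ancillas in $|0\rangle$, which we call *success*, leaves the unnormalized state $X\rho X^\dagger$. We need three standard rules [CKS17, LC19, GSLW19].

**(i) Products.** Encodings of $X$ and $X'$ with separate ancillas compose to an encoding of $XX'$.

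**(ii) Linear combinations.** Let $U_i$ encode $X_i$, and let the $q_i$ be real with $\sum|q_i|=1$. To encode $\sum q_iX_i$, prepare $\sum\sqrt{|q_i|}\,|i\rangle$, apply $\operatorname{sgn}(q_i)U_i$ controlled on $i$, and undo the preparation. If $\sum|q_i|<1$, give the remaining weight to the zero matrix, which is encoded by flipping an ancilla.

**(iii) Chebyshev polynomials.** If $U$ encodes a Hermitian $X$, then $O(d)$ uses of $U$ and $U^\dagger$ encode $C_d(X)$, where $C_d(\cos\vartheta)=\cos d\vartheta$. To see this, first arrange that $U^2=I$: replace $U$ by $|0\rangle\langle1|\otimes U+|1\rangle\langle0|\otimes U^\dagger$, conjugated by a Hadamard gate on the new ancilla. Let $P$ project onto zero ancillas and put $W=(2P-I)U$. Then $P(W+W^{-1})=2PUP$. So the blocks $PW^dP$ obey the Chebyshev recurrence, and $W^d$ encodes $C_d(X)$.

Call an instance *$(\alpha,c)$-encoded*, where $\alpha\ge1$, if one circuit of cost $c$, controlled on $j$, encodes $A_j/\alpha$. A Hadamard test of this circuit on $|0\rangle\langle0|\otimes\rho$ returns a sign with mean $\operatorname{Tr}(A_j\rho)/\alpha$. Averaging independent signs and applying Chebyshev's inequality gives
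$$\mathcal S_{\rm Tr}(\gamma)=O(\alpha^2/\gamma^2),\qquad\mathcal T_{\rm Tr}(\gamma)=\tilde O(c\,\alpha^2/\gamma^2). \tag{3}$$

### C.1 Gibbs state preparation

**Lemma 10.** *Let $\beta\ge1$ and $0<\delta<1$. There is a real polynomial $f$ with*
$$(1-\delta)e^{-x}\le f(x)\le e^{-x}\qquad(1\le x\le\beta)$$
*such that, if $X$ is Hermitian and $X/\beta$ is encoded at cost $c$, then $f(X)$ can be encoded at cost $\tilde O(c\beta^2\ln(e/\delta))$.*

*Proof.* The Taylor coefficients of $1-\sqrt{1-z}$ are nonnegative. Hence so are those of
$$e^{-\beta\sqrt{1-z}}=e^{-\beta}\,e^{\beta(1-\sqrt{1-z})}=\sum_{i\ge0}q_iz^i,$$
and letting $z\uparrow1$ shows that $\sum q_i=1$. For $1\le x\le\beta$ we obtain $e^{-x}=\sum_iq_i(1-x^2/\beta^2)^i$.

Let $f$ be the sum of the terms with $i<N=\lceil\beta^2\ln(e/\delta)\rceil$. The omitted terms are nonnegative, and their sum is at most
$$e^{-Nx^2/\beta^2}\le(\delta/e)^{x^2}\le\delta e^{-x}.$$

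By (ii) and (iii) we can encode $I-X^2/\beta^2=(I-C_2(X/\beta))/2$. To encode its $i$-th power controlled on $i$, place $N$ such circuits in sequence and execute the $h$-th only if $h\le i$. Rule (ii) then encodes $f(X)$. ∎

Consider an $(\alpha,c)$-encoded instance and an $H$ as in Definition 2. Write $Z=\operatorname{Tr}e^{-H}$, and let $\lambda\in[-\Gamma,\Gamma]$ be the least eigenvalue of $H$. A *level* is an integer $\mu$ with $-\Gamma\le\mu\le\lceil\Gamma\rceil+2$. Since $\Gamma>8\ln n>5$, every level has $|\mu|\le2\Gamma$.

Put $X=(H+\mu I)/2$ and $\beta=2\alpha\Gamma$. Rule (ii) encodes $X/\beta$ at cost $\tilde O(c+T)$, because the lookup $\tau\mapsto j_\tau$ takes $\tilde O(T)$ gates. Lemma 10 therefore encodes a filter $F_\mu=f(X)$ at cost $\tilde O(\alpha^2\Gamma^2(c+T))$. If $\mu\ge2-\lambda$, then $X\succeq I$, and so
$$F_\mu=e^{-\mu/2}\,\Delta\,e^{-H/2},\qquad(1-\delta)I\preceq\Delta\preceq I, \tag{4}$$
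for some $\Delta$ commuting with $H$.

We will also use a consequence of the triangle inequality. For nonzero $M,M'\succeq0$,
$$\Big\|\frac{M'}{\operatorname{Tr}M'}-\frac M{\operatorname{Tr}M}\Big\|_1\le\frac{2\|M'-M\|_1}{\operatorname{Tr}M}. \tag{5}$$

**Lemma 11.** *For an $(\alpha,c)$-encoded instance, $\mathcal T_{\rm Gibbs}=\tilde O\big(\sqrt n\,\alpha^2\epsilon^{-3}(c+\epsilon^{-2})\big)$.*

*Proof.* Take $\delta=\epsilon/24$ and visit the levels in decreasing order. At level $\mu$, consider the circuit that prepares a maximally entangled state and applies the encoding of $F_\mu$ to its first half. For each $k\in\mathcal K(25n)$, make $\lceil4\ln(1/\delta)\rceil$ attempts, each of which amplifies success for $k$ iterations and measures the ancillas. At the first success, stop and output the first half. If no attempt at any level succeeds, output $I/n$.

Call $\mu$ *safe* if $\mu\ge2-\lambda$. The first level is safe. By (1), a success at level $\mu$ outputs $F_\mu^2/\operatorname{Tr}F_\mu^2$. For safe $\mu$, this is within $4\delta$ of $\rho_H$ by (4) and (5).

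The last safe level has $\mu+\lambda<3$. Its success probability before amplification is
$$\frac{\operatorname{Tr}F_\mu^2}n\ge\frac{(1-\delta)^2e^{-3}}n\ge\frac1{25n}.$$
By (2), some $k$ raises this to at least $1/4$. So the sampler stops at a safe level except with probability $\delta$, and its output is within $4\delta+2\delta=\epsilon/4$ of $\rho_H$.

It uses the filters $\tilde O(\Gamma\sqrt n)$ times in total, which gives the stated cost. ∎

### C.2 Proof of Corollary 4

Write $A=A_j$, and let $\operatorname{col}(k)$ be the $s$ columns listed for row $k$. Controlled on $j$, we can implement the following maps at cost $\tilde O(s)$:
$$\begin{aligned}V|k,0,0\rangle&=\frac1{\sqrt s}\sum_{k'\in\operatorname{col}(k)}|k,k'\rangle|0\rangle,\\ V'|k,0,0\rangle&=\frac1{\sqrt s}\sum_{k'\in\operatorname{col}(k)}|k',k\rangle\Big(A_{k'k}|0\rangle+\sqrt{1-|A_{k'k}|^2}\,|1\rangle\Big).\end{aligned}$$
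For $V$, load row $k$, form a uniform superposition of positions $l$, copy out the column $k'$, erase $l$ by comparing $k'$ with the stored row, and unload the row. For $V'$, also rotate the last qubit before unloading, using $A_{k'k}=\overline{A_{kk'}}$, and finally swap the two indices. Taking inner products shows that $V^\dagger V'$ encodes $A/s$.

Next we make the normalization independent of $s$. Let $\alpha=\epsilon^{-1/2}$, and let $d\in\{s,s+1\}$ be odd, so that $C_d(x)=\pm\sin(d\arcsin x)$. Rules (ii) and (iii) encode first $A/(\alpha d)$ and then, at cost $\tilde O(s^2)$, the matrix $A'/\alpha$, where
$$A'=\alpha\sin\Big(d\arcsin\frac A{\alpha d}\Big).$$
For $0\le z\le1$ and $\vartheta=\arcsin(z/d)$ we have $z\le d\vartheta\le\pi/2$. Hence
$$0\le z-z^3/6\le\sin z\le\sin d\vartheta\le d\sin\vartheta=z.$$
Applying this to the absolute values of the eigenvalues of $A/\alpha$ gives $\|A'\|\le1$ and $\|A'-A\|\le1/(6\alpha^2)=\epsilon/6$.

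Now solve the instance $(A_j',\,a_j+\epsilon/6)_{j\le m}$ with error $\epsilon/2$. Every exactly feasible point of the original instance is exactly feasible for the new one. Every solution returned for the new instance violates the original constraints by at most $\epsilon/6+\epsilon/2+\epsilon/6<\epsilon$. So either answer is valid for the original instance.

The new instance is $(\epsilon^{-1/2},\tilde O(s^2))$-encoded. By (3) and Lemma 11,
$$\mathcal S_{\rm Tr}=\tilde O(\epsilon^{-3}),\qquad\mathcal T_{\rm Tr}=\tilde O(s^2\epsilon^{-3}),\qquad\mathcal T_{\rm Gibbs}=\tilde O(s^2\sqrt n\,\epsilon^{-6}).$$
Theorem 3 gives total cost $\tilde O\big(s^2(\sqrt m\,\epsilon^{-5}+\sqrt n\,\epsilon^{-11})\big)$. ∎

## D The solver with quantum inputs

### D.1 Trace estimation

Suppose $V$ prepares a purification of a state $\sigma$ on ancillas, and let SWAP exchange the register holding $\sigma$ with the system. Expanding in a Schmidt basis shows that $V^\dagger\,\mathrm{SWAP}\,V$ encodes $\sigma$ [LC19]. Apply rule (ii) with coefficients $\pm\operatorname{Tr}A_j^\pm/B$. The instance is then $(B,\tilde O(1))$-encoded, and (3) gives
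$$\mathcal S_{\rm Tr}(\gamma),\ \mathcal T_{\rm Tr}(\gamma)=\tilde O(B^2/\gamma^2). \tag{6}$$

### D.2 Gibbs state preparation

To remove the factor $\sqrt n$ from Lemma 11, we approximate $e^{-H}$ by the identity plus a correction that can be prepared from the input states.

**Lemma 12.** *Let $\sigma$ be a state with $-b\sigma\preceq H\preceq b\sigma$, where $b\ge1$. Let $0<\delta\le1/2$ and $K=b^2/\delta^2$, and assume $n\ge K/\delta^2$. Put $E=e^{-H/2}$, $Q=I-e^{-K\sigma}$ and $Z=\operatorname{Tr}e^{-H}$. Then*
$$Z\ge n/2\qquad\text{and}\qquad\|I+EQE-e^{-H}\|_1\le6\delta Z.$$

*Proof.* Let $w_i$ be an orthonormal eigenbasis of $H$ with eigenvalues $\lambda_i$. Then $\sum|\lambda_i|\le b\sum\langle w_i|\sigma|w_i\rangle=b\le\delta^4n$. Since $e^{-x}\ge1-x$, we get $Z\ge n-b\ge n/2$, and hence $b\le\delta^2Z$.

Put $R=e^{-K\sigma/2}$. The hypothesis lets us write $H=b\,\sigma^{1/2}C\sigma^{1/2}$ with $\|C\|\le1$. Using $xe^{-Kx}\le1/K$ and $1-e^{-x}\le x$, we find
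$$\|RH\|\le b\|R\sigma^{1/2}\|\le\delta,\qquad\|R-I\|_F^2\le\operatorname{Tr}(I-R)\le K/2\le\delta^2Z.$$

If $\lambda_i\ge-1$, then $(e^{-\lambda_i/2}-1)^2\le|\lambda_i|$. If $\lambda_i<-1$, then $(e^{-\lambda_i/2}-1)^2\le e^{-\lambda_i}$ and $\|Rw_i\|\le\|RHw_i\|\le\delta$. Therefore
$$\|(E-I)R\|_F^2=\sum_i(e^{-\lambda_i/2}-1)^2\|Rw_i\|^2\le b+\delta^2Z\le2\delta^2Z.$$
So $J=ER$ satisfies $\|J-I\|_F\le(1+\sqrt2)\delta\sqrt Z$ and $\|J\|_F\le\sqrt Z$. Finally $I+EQE-e^{-H}=I-JJ^\dagger$, and Cauchy–Schwarz gives
$$\|I-JJ^\dagger\|_1\le\|J-I\|_F\big(\|J\|_F+\sqrt n\big)\le(1+\sqrt2)^2\delta Z\le6\delta Z.\qquad∎$$

**Lemma 13.** *In the quantum input model, $\mathcal T_{\rm Gibbs}=\operatorname{poly}(\log m,\log n,B,\epsilon^{-1})$.*

*Proof.* Let $D=\eta\sum_\tau(A_{j_\tau}^++A_{j_\tau}^-)$. If $D=0$, then $H=0$ and we output $I/n$. Otherwise $\sigma=D/\operatorname{Tr}D$ is a mixture of at most $2T$ oracle states, with weights given by the trace oracle. So $\sigma$ can be prepared, and by (ii) it can be encoded.

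Take $b=B\Gamma$, so that $-b\sigma\preceq H\preceq b\sigma$. Put $\delta=\epsilon/100$ and $K=b^2/\delta^2$. If $n<K/\delta^2$, Lemma 11 already gives the claim. Otherwise Lemma 12 applies, and we use its notation.

A *trial at level $\mu$* begins with a fair coin toss.

- On tails, accept the state $I/n$ with probability $\min(1,\,ne^{-2-\mu}/K)$.
- On heads, draw $y$ uniformly from $[0,K]$. Apply to a copy of $\sigma$ the filter of Lemma 10 for $X=I+y\sigma/2$ and $\beta=1+K$, and then apply $F_\mu$. Accept if both succeed.

Call $\mu$ *safe* if $\mu\ge\max(2-\lambda,\ln n)$. The highest level is safe. Since $\int_0^K\sigma e^{-y\sigma}\,dy=Q$, the first filter produces on average the unnormalized state $e^{-2}Q'/K$, where $(1-2\delta)Q\preceq Q'\preceq Q$. By (4), the unnormalized accepted state at a safe level is
$$\frac{e^{-2-\mu}}{2K}\,M,\qquad M=I+\Delta EQ'E\Delta .$$
We have $\operatorname{Tr}(EQE)\le Z$. So replacing $\Delta$ by $I$, and then $Q'$ by $Q$, changes $M$ by at most $2\delta Z$ in trace norm each time. Lemma 12 now gives $\|M-e^{-H}\|_1\le10\delta Z$. By (5), the accepted state is within $20\delta$ of $\rho_H$.

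At the lowest safe level, $e^\mu\le e\max(e^{2-\lambda},n)\le e^3Z$. A trial there accepts with probability at least $e^{-5}(1-10\delta)/(2K)$.

Visit the levels in decreasing order, make $O(K\log(1/\delta))$ trials at each, and output the first accepted state, or $I/n$ if there is none. Except with probability $\delta$, this stops at a safe level. The error is thus at most $22\delta\le\epsilon/4$. Both the number of trials and the cost of each are polynomial in the stated parameters. ∎

**Proof of Corollary 5.** Insert (6) and Lemma 13 into Theorem 3. ∎
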